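# A Distributed Update for the Multi-Dimensional Elo Rating System That Respects Its Symplectic Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of multi-dimensional Elo (mElo) ratings that differ by a symplectic transformation make the same predictions, but they need not do so after one more game. We ask whether an update can remove this dependence, use nothing but the two competitors' rating vectors, and still learn. We show that it can. We classify the smooth updates with this invariance. Among first-order updates that treat all players alike, exactly one two-parameter family never decreases the expected log-likelihood in the small-step limit. Its members with both parameters nonzero are locally stable for every schedule and almost every advantage matrix of the model's rank that the schedule locally identifies. Started nearby, with suitable decreasing learning rates, they converge with high probability, and the averaged ratings attain the Cramér–Rao bound. When all pairs meet, we determine exactly which games a calibrated invariant update can make exponentially stable. For these schedules we also give a randomised variant which, with small decreasing learning rates and with high probability, approaches the stationary points of the likelihood from any initial ratings.

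**Keywords:** rating; matrix completion; distributed algorithms; symplectic group; stochastic approximation

## 1. Introduction

The mElo system of Balduzzi et al. [1] gives each player a vector and predicts games through a symplectic form. Hamilton, Kalenkova and Roughan [2] emphasise two of its features. It is *distributed*: a game is processed using only the two competitors' ratings. Its ratings are also determined only up to the symplectic group. Citing [3], they explain that a distributed algorithm cannot single out unique ratings, and they advise users to compare advantage matrices instead.

However, the advantage matrix does not determine its own future. Two statisticians who agree on every probability today can process the same game and then disagree by an arbitrarily large amount in log-odds. This leads to the question of this paper: if a distributed system cannot remove the choice of symplectic frame, can it make that choice irrelevant and still learn?

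Similar invariance has been studied in matrix factorisation, where Yen et al. [4] call it *transformation invariance*. The methods known to us obtain it from matrices built out of an entire factor. These include the inverse Gram matrices of scaled gradient descent [5] and its stochastic version [6], the preconditioners of [4], and the projectors of [7]. Such matrices depend on the whole population. Earlier sources of the idea are the natural gradient [8] and equivariant source separation [9].

We allow no shared matrix, and a player's update may not use a stored preconditioner. Invariance then forces a player's new rating into the plane spanned by the two old ratings. The gradient generally lies outside this plane, so it is not clear that learning is possible.

Our contributions are as follows.

1. We classify the smooth distributed updates whose predictions do not depend on the frame (Theorem 1).
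2. Among those that are first order and treat players alike, exactly one two-parameter family ascends the expected log-likelihood in the small-step limit (Theorem 2).
3. With both parameters nonzero, this update is locally stable on every schedule, for almost every locally identified game of the correct rank (Theorem 3). Wherever it is stable, averaging makes it asymptotically efficient from a nearby start (Theorem 4).
4. When all pairs meet, a game of the correct rank can be made exponentially stable by a calibrated invariant update if and only if it does not split into two mutually evenly matched groups (Theorem 5).
5. When all pairs meet, a randomised variant with small decreasing steps has only stationary limit points, with high probability, from any start (Theorem 6).

The update turns out to be a Hamiltonian flow with partial damping. Stabilising a conservative system this way is an idea of Jurdjevic and Quinn [10]. Our genericity argument is in the spirit of structural controllability [11], and the averaging argument follows Polyak and Juditsky [12].

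## 2. Background

Each of $m$ players has a rating $C_i\in\mathbb R^{2k}$, the $i$th column of a matrix $C$. Let $\Omega$ be block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and write $\omega(u,v)=u^\top\Omega v$. The estimated advantage matrix is $X=C^\top\Omega C$. Player $i$ is predicted to beat Player $j$ with probability $\sigma(X_{ij})$, where $\sigma$ is the logistic function. As in [2], there is no separate scalar rating. Replacing $C$ by $gC$ leaves $X$ unchanged whenever $g$ is symplectic, that is, $g^\top\Omega g=\Omega$.

Let $S_i=1$ if Player $i$ wins and $S_i=0$ otherwise. The mElo update with learning rate $\eta$ is

$$C_i\leftarrow C_i+\eta\,(S_i-\sigma(X_{ij}))\,\Omega C_j, \tag{1}$$

applied simultaneously with $i$ and $j$ exchanged. The normalised update of [2] divides the step by $\sqrt{|C_i|^2+|C_j|^2}$.

Neither version respects the symmetry. The ratings $C_1=(s,0)^\top$ and $C_2=(0,1/s)^\top$ give $X_{12}=1$ for every $s>0$. After one game,

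$$X_{12}=1+a(s^2+s^{-2})+a^2,$$

where $a=\eta(S_1-\sigma(1))$, divided by $\sqrt{s^2+s^{-2}}$ in the normalised version. In both cases this is unbounded in $s$.

Games are independent. A *schedule* selects the pair $\{i,j\}$ with probability $w_{ij}=w_{ji}$, and $G$ denotes the set of pairs with $w_{ij}>0$. Player $i$ wins with probability $P_{ij}=1-P_{ji}\in(0,1)$. The expected log-likelihood is

$$\ell(X)=\sum_{i<j}w_{ij}\big[P_{ij}\log\sigma(X_{ij})+P_{ji}\log\sigma(X_{ji})\big].$$

We give skew-symmetric matrices the inner product $\langle U,Y\rangle=\sum_{i<j}U_{ij}Y_{ij}$. The gradient of $\ell$ is then the skew-symmetric matrix $R=R(X)$ with $R_{ij}=w_{ij}(P_{ij}-\sigma(X_{ij}))$. Along any smooth path of ratings,

$$\dot\ell=\sum_i\omega(\dot C_i,h_i),\qquad h_i=\sum_jR_{ij}C_j. \tag{2}$$

The *mean dynamics* of an update is the differential equation whose velocity is the expected step of the ratings divided by $\eta$.

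## 3. Reproducible Updates

**Definition 1.** A *distributed update* is a pair of smooth maps $F_0,F_1:\mathbb R^{2k}\times\mathbb R^{2k}\to\mathbb R^{2k}$. A game replaces $(C_i,C_j)$ by $(F_{S_i}(C_i,C_j),F_{S_j}(C_j,C_i))$. The update is *reproducible* if, in every population and for every symplectic $g$, the ratings $C$ and $gC$ give the same advantage matrix after the same game with the same result.

**Theorem 1.** *A distributed update is reproducible if and only if there are smooth functions $a_s,b_s$ such that*

$$F_s(u,v)=a_s(x)\,u+b_s(x)\,v,\qquad x=\omega(u,v).$$

*In that case, the advantage matrix after a game is a function of the previous advantage matrix, the pair and the result.*

**Proof.** An update of this form replaces $C$ by $CM$, where $M$ depends only on the pair, the result and $X_{ij}$. It therefore replaces $X$ by $M^\top XM$.

Conversely, add a spectator with an arbitrary rating $z$. Reproducibility gives

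$$\omega(F_s(gu,gv),gz)=\omega(F_s(u,v),z)=\omega(gF_s(u,v),gz).$$

Hence $F_s(gu,gv)=gF_s(u,v)$.

If $\omega(y,u)=\omega(y,v)=0$, the symplectic map $z\mapsto z+\omega(y,z)y$ fixes $u$ and $v$. It therefore fixes $F_s(u,v)$, so $\omega(y,F_s(u,v))=0$. Since this holds for all such $y$, the vector $F_s(u,v)$ lies in the span of $u$ and $v$.

If $x\ne0$, the pair $u,v/x$ extends to a symplectic basis. All pairs with the same nonzero $x$ are thus related by a symplectic map, so the two coefficients depend only on $x$. They equal the first coordinate of $F_s(e_1,xe_2)$ and the second coordinate of $F_s(xe_1,e_2)$. These are smooth at $x=0$, and continuity completes the proof. □

### 3.1. Updates That Ascend the Likelihood

Consider first-order updates, $F_s(u,v)=u+\eta f_s(u,v)$. Call such an update *ascending* if $\dot\ell\ge0$ along its mean dynamics for every population size, schedule, payoff matrix and set of ratings. The mElo update (1) is ascending but not reproducible.

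**Theorem 2.** *A first-order distributed update is reproducible and ascending if and only if, for some constants $\beta\in\mathbb R$ and $\gamma\ge0$, it is*

$$\boxed{\,C_i\leftarrow C_i+\eta\,(S_i-\sigma(X_{ij}))\,(\beta\,C_j+\gamma\,X_{ij}\,C_i).\,} \tag{3}$$

**Proof.** Update (3) is reproducible by Theorem 1. Its mean dynamics is

$$\dot C_i=\beta h_i+\gamma D_iC_i,\qquad D_i=\sum_jR_{ij}X_{ij}=\omega(C_i,h_i). \tag{4}$$

Since $\omega(h_i,h_i)=0$, Equation (2) gives

$$\dot\ell=\gamma\sum_iD_i^2\ge0. \tag{5}$$

Conversely, take a reproducible ascending update. By Theorem 1 we can write

$$f_s(u,v)=f^\circ(u,v)+(s-\sigma(x))\big(\alpha(x)u+\beta(x)v\big),$$

where $f^\circ=\sigma(x)f_1+(1-\sigma(x))f_0$. We determine $f^\circ$, $\beta$ and $\alpha$ in turn.

Take three players with ratings $u,v,z$. Set $w_{12}=1-\varepsilon$, $w_{13}=\varepsilon$ and $P_{12}=\sigma(X_{12})$. Then

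$$\dot\ell=\varepsilon\,(P_{13}-\sigma(X_{13}))\,\omega(f^\circ(u,v),z)+O(\varepsilon^2).$$

The factor involving $P_{13}$ can have either sign, and $z$ is arbitrary. Hence $f^\circ=0$.

Equation (2) now reads

$$\dot\ell=\sum_{i,j,l}R_{ij}R_{il}\big[\alpha(X_{ij})X_{il}+\beta(X_{ij})X_{jl}\big]. \tag{6}$$

When all pairs meet, varying $P$ makes $R$ range over a neighbourhood of zero. So this quadratic form is nonnegative for every skew-symmetric $R$.

Take $m=3$, $R_{12}=R_{13}=1$ and $R_{23}=0$. The entry $X_{23}$ occurs in (6) only through $(\beta(X_{12})-\beta(X_{13}))X_{23}$. Every skew-symmetric $3\times3$ matrix has rank at most two and so arises from ratings. Thus $X_{23}$ can be varied freely, which forces $\beta$ to be constant. The terms containing $\beta$ then cancel.

Finally, let $R$ be supported on a star with centre $0$ and $2n$ leaves. Give $n$ leaves the values $X_{0j}=x$, $R_{0j}=p/n$, and give the others $X_{0j}=1$, $R_{0j}=q/n$. The leaves contribute $O(1/n)$ to (6). Letting $n\to\infty$ yields

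$$\big(p\,\alpha(x)+q\,\alpha(1)\big)(px+q)\ge0\qquad\text{for all }p,q.$$

The first factor must vanish where the second changes sign, so $\alpha(x)=\alpha(1)x$. Taking $p=0$ shows that $\gamma=\alpha(1)\ge0$. □

The $\beta$ term in (3) is the mElo step with $\Omega$ deleted. This turns the gradient flow of $\ell$ into its Hamiltonian flow, which conserves $\ell$. The $\gamma$ term can increase $\ell$, but it only changes the lengths of the ratings. Learning has to come from their interaction: the first term must carry every error into a direction that the second can remove.

From now on, $m\ge2k$, $\beta\neq0$ and $\gamma>0$. Put $\delta=S_i-\sigma(X_{ij})$. Update (3) multiplies the pair $(C_i,C_j)$ on the right by

$$\begin{bmatrix}1+\eta\delta\gamma X_{ij}&-\eta\delta\beta\\ \eta\delta\beta&1+\eta\delta\gamma X_{ij}\end{bmatrix}.$$

This is a nonzero multiple of a rotation, so the rank of $X$ is preserved.

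**Remark.** The multiple is at least one whenever $2\gamma|X_{ij}|\le\eta|\delta|\beta^2$. For a constant learning rate, the Frobenius norm of $X$ therefore cannot decrease near the origin. A nonzero $X$ never shrinks to zero as it does in the feedback loop of [2, Section 3].

## 4. Recovering the Advantage Matrix

Suppose that $P=\sigma(A)$ entrywise, where $A$ is skew-symmetric of rank $2k$. The tangent space at $A$ to the matrices of this rank, and its orthogonal complement, are

$$T=\{N^\top A+AN:N\in\mathbb R^{m\times m}\},\qquad T^\perp=\{U:AU=0\}.$$

The second formula follows from $\langle U,N^\top A+AN\rangle=\operatorname{tr}(U^\top AN)$.

Let $\Pi$ be the orthogonal projection onto $T$, and put $W_{ij}=w_{ij}\sigma'(A_{ij})$. The Fisher information per game is the operator $\Phi Y=\Pi(W\circ Y)$ on $T$, where $\circ$ is the entrywise product.

**Definition 2.** A schedule *locally identifies* $A$ if no nonzero $Y\in T$ vanishes on all pairs in $G$. Equivalently, $\Phi$ is positive definite.

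This is the usual regularity condition for maximum likelihood estimation. It holds for every $A$ when all pairs meet.

Write $[U,A]=UA-AU$ and $D=\operatorname{diag}(D_i)$. Equation (4) becomes

$$\dot X=\beta[R,X]+\gamma(DX+XD).$$

Its linearisation at $A$ is the operator $J$ on $T$ given by

$$JY=-K(W\circ Y),\qquad KU=\beta[U,A]+\gamma\big(\Delta(U)A+A\Delta(U)\big). \tag{7}$$

Here $\Delta(U)$ is diagonal, with entries $\Delta_i(U)=\sum_jU_{ij}A_{ij}=-(UA)_{ii}$. We call $A$ *stable* if every eigenvalue of $J$ has negative real part. The mean dynamics then converges exponentially from nearby matrices of rank $2k$.

**Theorem 3.** *Fix any schedule, and use update (3) with $\beta\ne0$ and $\gamma>0$.*

*(a) If $k=1$, every locally identified $A$ with no zero row is stable.*

*(b) For any $k$ and Lebesgue-almost every $C^*\in\mathbb R^{2k\times m}$, the matrix $A=C^{*\top}\Omega C^*$ is stable whenever it is locally identified.*

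We need three lemmas. In all three, $A$ is locally identified, and $W$ may be any symmetric array of weights that is positive on $G$ and zero elsewhere. We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex matrices.

**Lemma 1.** *Let $JY=\lambda Y$ with $Y\ne0$ in the complexification of $T$, and put $U=W\circ Y$. Then $\langle\bar U,Y\rangle>0$ and $\operatorname{Re}\lambda\le0$. If $\operatorname{Re}\lambda=0$, then*

$$\Delta(U)=0,\qquad\lambda Y=\beta[A,U]. \tag{8}$$

**Proof.** Local identification gives $\langle\bar U,Y\rangle=\sum_{i<j}W_{ij}|Y_{ij}|^2>0$. The real operator $U\mapsto[U,A]$ is skew-adjoint, and

$$\sum_{i<j}\bar U_{ij}(\Delta_i+\Delta_j)A_{ij}=\sum_i|\Delta_i|^2.$$

Pairing $JY=\lambda Y$ with $\bar U$ therefore gives $(\operatorname{Re}\lambda)\langle\bar U,Y\rangle=-\gamma\sum_i|\Delta_i|^2$. The claims follow. □

**Lemma 2.** *Zero is not an eigenvalue of $J$ if*

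$$\text{the diagonals of }A^2,A^4,\dots,A^{2k}\text{ are linearly independent.} \tag{9}$$

**Proof.** Condition (9) forces $A^2$ to have $k$ distinct nonzero eigenvalues. The $2k$ nonzero eigenvalues of $A$ are therefore simple.

Suppose (8) holds with $\lambda=0$. Then $U$ commutes with $A$. Hence $AU$ acts as a scalar on each of these eigenlines and vanishes on $\ker A$. So $AU$ is a polynomial in $A$ of degree at most $2k$, with no constant term.

The matrix $AU$ is also symmetric, so it is a combination of $A^2,\dots,A^{2k}$. Its diagonal vanishes, and (9) gives $AU=0$. Thus $\bar U$ is orthogonal to $T$, contradicting $\langle\bar U,Y\rangle>0$. □

Call $A$ *split* if the players can be divided into two nonempty groups with $A_{ij}=0$ for every pair across the division. Equivalently, the graph of nonzero entries of $A$ is disconnected.

**Lemma 3.** *Suppose that either (i) $A_e\neq0$ for every pair $e\in G$, or (ii) $G$ contains all pairs and $A$ is not split. Then there is a nonzero polynomial $q$ such that $J$ has no nonzero imaginary eigenvalue whenever $q\big((1/W_e)_{e\in G}\big)\neq0$. The same $q$ works for all matrices $rA$ with $r>0$.*

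**Proof.** For nonempty $\Gamma\subseteq G$, let $L_\Gamma$ be the space of complex skew-symmetric $U$ supported in $\Gamma$ such that

$$\Delta(U)=0,\qquad[A,U]_e=0\quad\text{for all }e\in G\setminus\Gamma.$$

We claim that $\dim L_\Gamma<|\Gamma|$. Otherwise $L_\Gamma$ contains $E^{ij}=e_ie_j^\top-e_je_i^\top$ for every $\{i,j\}\in\Gamma$. The equation $\Delta(E^{ij})=0$ says that $A_{ij}=0$, which settles case (i).

In case (ii), note that $[A,E^{ij}]_{il}=-A_{jl}$ for $l\ne i,j$. So $\{i,j\}\in\Gamma$ and $A_{jl}\ne0$ imply $\{i,l\}\in\Gamma$. Following a path of nonzero entries from $j$ to $i$, we reach a pair $\{i,l\}\in\Gamma$ with $A_{il}\ne0$. This contradiction proves the claim.

Now let $\lambda\ne0$ be an imaginary eigenvalue, and let $\Gamma$ be the support of the matrix $U$ in Lemma 1. Since $Y$ vanishes on $G\setminus\Gamma$, Equation (8) gives $U\in L_\Gamma$ and

$$\frac1{W_e}=\kappa\,\frac{[A,U]_e}{U_e}\quad(e\in\Gamma),\qquad\kappa=\beta/\lambda.$$

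The right-hand sides are $|\Gamma|$ rational functions of $(\kappa,U)$ that are unchanged by rescaling $U$. They are thus functions on $\mathbb C\times\mathbb P(L_\Gamma)$, which has dimension $\dim L_\Gamma<|\Gamma|$. Hence they satisfy a nonzero polynomial relation $q_\Gamma$.

Let $q$ be the product of the $q_\Gamma$ over all $\Gamma$ for which $L_\Gamma$ has an element with support exactly $\Gamma$. Replacing $A$ by $rA$ leaves $L_\Gamma$ unchanged and is absorbed into $\kappa$. □

**Proof of Theorem 3.** (a) Condition (9) is automatic for $k=1$, so zero is not an eigenvalue. Suppose (8) holds with $\lambda\ne0$. Write $A_{ij}=\omega(C_i^*,C_j^*)$, where no $C_i^*$ is zero, and put $p_i=\sum_jU_{ij}C_j^*\in\mathbb C^2$.

We have $\omega(C_i^*,p_i)=\Delta_i(U)=0$. In two dimensions this means that $p_i=v_iC_i^*$ for a scalar $v_i$. Hence

$$[A,U]_{ij}=-\omega(C_i^*,p_j)-\omega(p_i,C_j^*)=-(v_i+v_j)A_{ij}.$$

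It follows that $\lambda\langle\bar U,Y\rangle=-\beta\sum_iv_i\overline{\Delta_i(U)}=0$, a contradiction.

(b) For almost every $C^*$, the matrix $A$ has the following two properties.

First, it satisfies (9). This is the nonvanishing of a polynomial in $C^*$. The polynomial is not identically zero, because a block diagonal $A$ with $k$ nonzero blocks of distinct magnitudes gives a nonsingular Vandermonde matrix.

Second, the numbers $A_{ij}$ with $i<j$ are linearly independent over $\mathbb Q$. Indeed, each nontrivial rational combination of them is a nonzero polynomial in $C^*$, and there are countably many combinations.

Fix such an $A$ that is locally identified. These properties, and local identification, hold along the whole ray $rA$, $r>0$. On this ray,

$$\frac1{W_e}=\frac{2+e^{rA_e}+e^{-rA_e}}{w_e}.$$

Substituting into the polynomial $q$ of Lemma 3(i) gives a nonzero Laurent polynomial in the variables $e^{rA_e}$. By rational independence, its monomials are exponentials in $r$ with distinct exponents. It is therefore a nonzero analytic function of $r$.

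By Lemmas 1–3, $rA$ is stable for all but countably many $r$. Fubini's theorem in polar coordinates for $C^*$ completes the proof. □

### 4.1. Convergence and Efficiency

We now return from the mean dynamics to individual games. Let $C^{(t)}$ and $X^{(t)}$ be the ratings and advantage matrix after $t$ games, and put $\bar C_n=n^{-1}\sum_{t<n}C^{(t)}$. Each player can maintain their own column of $\bar C_n$ using a game counter. The predictions made from $\bar C_n$ are also independent of the initial frame.

**Theorem 4.** *Let $A$ be locally identified and stable. Use (3) with $\eta_t=(t+t_0)^{-\nu}$, where $5/6<\nu<1$. Fix $\varepsilon>0$. If $X^{(0)}$ is sufficiently close to $A$ and $t_0$ is sufficiently large, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which $X^{(t)}\to A$. Conditionally on $\mathcal E$,*

$$\sqrt n\,\big(\bar C_n^\top\Omega\bar C_n-A\big)\ \Rightarrow\ N(0,\Phi^{-1}),$$

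*where the limit is a Gaussian distribution on $T$. Its covariance is the Cramér–Rao bound.*

**Proof.** The operator $K$ in (7) maps into $T$. It vanishes on $T^\perp$, since $AU=0$ implies both $[U,A]=0$ and $\Delta(U)=0$. Writing $K_T$ for its restriction to $T$, we obtain

$$J=-K_T\Phi. \tag{10}$$

*Convergence.* Near $A$, the matrices of rank $2k$ have the chart $Y=\Pi(X-A)$, and $X-A=Y+O(|Y|^2)$. In this chart,

$$Y_{t+1}=Y_t+\eta_t(JY_t+\xi_{t+1}+\zeta_{t+1}),\qquad|\zeta_{t+1}|=O(|Y_t|^2+\eta_t). \tag{11}$$

The $\xi_{t+1}$ are bounded martingale differences, with conditional covariance continuous in $Y_t$. At $Y_t=0$, a game between $i$ and $j$ contributes $(S_i-P_{ij})KE^{ij}$. The covariance there is consequently $\Sigma=K_T\Phi K_T^\top$.

Choose $Q$ positive definite with $QJ+J^\top Q=-I$, and put $V_t=\langle Y_t,QY_t\rangle$. Let $\tau$ be the first time that $V_t\ge\rho$, for a small fixed $\rho$. For large $t_0$ and $t<\tau$,

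$$\mathbb E_tV_{t+1}\le(1-c\eta_t)V_t+c'\eta_t^2,$$

where $\mathbb E_t$ is conditional expectation given the past and $c,c'>0$.

Thus $V_{t\wedge\tau}+c'\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale. The event $\mathcal E=\{\tau=\infty\}$ has probability at least $1-(V_0+c'\sum_s\eta_s^2)/\rho$, which can be made at least $1-\varepsilon$. Iterating the same inequality gives

$$\mathbb E\big[|Y_t|^2\,\mathbf 1_{t<\tau}\big]=O(\eta_t). \tag{12}$$

On $\mathcal E$ the sequence $V_t$ converges almost surely, and (12) shows that the limit is zero.

*The averaged advantage matrix.* Summing (11) gives

$$-J\sum_{t<n}Y_t=\sum_{t<n}\xi_{t+1}+\sum_{t<n}\zeta_{t+1}-\sum_{t<n}\frac{Y_{t+1}-Y_t}{\eta_t}.$$

On $\mathcal E$, the second sum on the right has $L^1$ norm $O(n^{1-\nu})$ by (12). Summation by parts bounds the $L^1$ norm of the third by $O(n^{\nu/2})$. Both are $o(\sqrt n)$, as is the sum of the chart errors $O(|Y_t|^2)$.

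We use the stable martingale central limit theorem [13, Corollary 3.1]. If the averaged conditional covariances of bounded martingale differences converge in probability to a random matrix, then their sum divided by $\sqrt n$ converges stably to the centred Gaussian mixture with that covariance. For $\xi_{t+1}\mathbf 1_{t<\tau}$, the limiting matrix is $\Sigma\mathbf 1_{\mathcal E}$.

Conditionally on $\mathcal E$, the scaled error of $n^{-1}\sum_{t<n}X^{(t)}$ is therefore asymptotically Gaussian. By (10), its covariance is

$$J^{-1}\Sigma J^{-\top}=\Phi^{-1}.$$

*The averaged ratings.* Before time $\tau$ we have $C^{(t+1)}=C^{(t)}(I+\eta_tN_{t+1})$, where $N_{t+1}$ is bounded and $|\mathbb E_tN_{t+1}|=O(|Y_t|)$. By (12) and Minkowski's inequality, $\sum_{s\ge t}\eta_s|Y_s|\mathbf 1_{s<\tau}$ has $L^2$ norm $O(t^{1-3\nu/2})$. In particular it is almost surely finite. Moreover,

$$\mathbb E_t|C^{(t+1)}|^2\le|C^{(t)}|^2\,(1+c''\eta_t|Y_t|+c''\eta_t^2).$$

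Dividing the stopped process by the accumulated product of these factors gives a nonnegative supermartingale. So the ratings are almost surely bounded on $\mathcal E$.

Stop the process additionally when $|C^{(t)}|$ exceeds a constant $B$. Separating drift and martingale parts, the stopped ratings converge with mean squared error

$$O(t^{2-3\nu}+t^{1-2\nu})=O(t^{2-3\nu}).$$

Since $2-3\nu<-1/2$, letting $B\to\infty$ shows that $n^{-1}\sum_{t<n}|C^{(t)}-\bar C_n|^2=o_P(n^{-1/2})$ on $\mathcal E$. The result now follows from the identity

$$\frac1n\sum_{t<n}X^{(t)}-\bar C_n^\top\Omega\bar C_n=\frac1n\sum_{t<n}(C^{(t)}-\bar C_n)^\top\Omega\,(C^{(t)}-\bar C_n).\qquad\square$$

Equation (10) explains the efficiency. Although no individual step follows the gradient, the linearised update is an invertible transformation of the score, and averaging removes that transformation.

## 5. Split Games

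Theorem 3 leaves exceptional games. To see which exceptions are unavoidable, we drop the ascending condition and allow a different rule for each ordered pair:

$$C_i\leftarrow C_i+\eta\,(S_i-\sigma(X_{ij}))\big(\alpha_{ij}(X_{ij})C_i+\beta_{ij}(X_{ij})C_j\big). \tag{13}$$

The functions $\alpha_{ij},\beta_{ij}$ are arbitrary smooth functions. By Theorem 1, these are all the first-order reproducible updates that are *calibrated*, meaning that the expected step is zero when the pair's prediction is correct. We again write $J$ for the linearised mean dynamics on $T$.

**Theorem 5.** *Let $A$ have rank $2k$.*

*(a) If $A$ is split, it is not stable for any update (13) on any schedule.*

*(b) If $A$ is not split and all pairs meet, it is stable for some update (13). One may take $\alpha_{ij}(x)=\theta_{ij}x$ and $\beta_{ij}=\theta_{ij}b_i$, for almost every choice of positive numbers $b_i$ and $\theta_{ij}=\theta_{ji}$.*

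**Proof.** (a) Let $I,I'$ be the two groups. For $i\in I$ and $j\in I'$, linearising (13) gives

$$(JY)_{ij}=-\sum_{l\in I'}W_{il}\,\beta_{il}(0)\,Y_{il}A_{lj}-\sum_{l\in I}W_{jl}\,\beta_{jl}(0)\,Y_{jl}A_{il}.$$

Thus the $I\times I'$ block of $JY$ is a linear function $L$ of the same block of $Y$. The coefficient of $Y_{ij}$ in this formula is zero because $A_{jj}=A_{ii}=0$. Hence $\operatorname{tr}L=0$.

Let $T'$ be the space of $I\times I'$ blocks of elements of $T$. It is nonzero: if, say, $A_{lj}\ne0$ with $l,j\in I'$, take $N=e_le_i^\top$ with $i\in I$ in the definition of $T$.

For every skew-symmetric $Y$, the expression defining $JY$ has the form $N^\top A+AN$. So $L$ maps all blocks into $T'$, and its restriction to $T'$ also has trace zero. This restriction is a quotient of $J$ on $T$. Therefore $J$ has a nonempty collection of eigenvalues summing to zero.

(b) Put $z_i=1/b_i$ and $Z=\operatorname{diag}(z_i)$. Substituting $\tilde C_i=\sqrt{z_i}\,C_i$ turns the linearisation into (7), with $\beta=\gamma=1$ and

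$$\tilde A=Z^{1/2}AZ^{1/2},\qquad\tilde W_{ij}=b_ib_j\theta_{ij}W_{ij}.$$

The matrix $\tilde A$ is not split. For each $z$, Lemma 3(ii) excludes nonzero imaginary eigenvalues for almost every $\theta$. By Lemmas 1 and 2, it remains to check (9) for $\tilde A$ and almost every $z$.

We have

$$z_i\,\partial_{z_i}\operatorname{tr}(ZA)^{2r}=2r\,(\tilde A^{2r})_{ii}.$$

By the Jacobian criterion, it suffices to show that the polynomials $\operatorname{tr}(ZA)^{2r}$, $1\le r\le k$, are algebraically independent. The odd traces vanish, so by Newton's identities these polynomials generate the same algebra as

$$\chi_r(z)=\sum_{|I|=2r}\det(A_{I,I})\prod_{i\in I}z_i,\qquad1\le r\le k.$$

Gaussian elimination with skew-symmetric $2\times2$ pivots orders the players so that the leading principal minors of orders $2,4,\dots,2k$ are nonzero. The lexicographically leading monomial of $\chi_r$ is then $z_1\cdots z_{2r}$. Distinct products of the $\chi_r$ have distinct leading monomials, which proves independence. □

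For $k=1$, a matrix is split exactly when it has a zero row. The exception in Theorem 3(a) therefore cannot be removed by any calibrated reproducible update.

## 6. Starting from Arbitrary Ratings

A little randomisation gives a global result, which also covers split games and payoff matrices outside the model.

Divide time into *seasons*, with season $n$ consisting of the games $t$ for which $n\le\sum_{s<t}\eta_s<n+1$. At the start of each season, each player independently tosses a fair coin $b_i\in\{0,1\}$. For that season, Player $i$ uses (3) with $\beta$ replaced by $b_i$. If the coins are recorded along with the games, the update remains distributed and reproducible.

Call $X$ *stationary* if $R(X)X=0$. By the formula for $T^\perp$, this says that $X$ is a critical point of $\ell$ among the matrices of its own rank.

**Theorem 6.** *Suppose that all pairs meet and $\gamma>0$. Fix any payoff matrix with entries in $(0,1)$, any initial ratings, and $\varepsilon>0$. There is $c>0$ such that the following holds for every deterministic sequence of positive learning rates with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le c$. With probability at least $1-\varepsilon$:*

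- *the sequence $X^{(t)}$ is bounded;*
- *$\ell(X^{(t)})$ converges to a limit of at least $\ell(X^{(0)})-\varepsilon$;*
- *every limit point of $X^{(t)}$ is stationary.*

**Proof.** With coins $b$, the mean dynamics is

$$\dot X_{ij}=b_i(RX)_{ij}-b_j(RX)_{ji}+\gamma(D_i+D_j)X_{ij}. \tag{14}$$

Equation (5) still holds, by the same calculation.

The set $\mathcal K=\{X:\ell(X)\ge\ell(X^{(0)})-\varepsilon\}$ is compact, because all pairs meet and $0<P_{ij}<1$. While $X^{(t)}\in\mathcal K$,

$$\ell(X^{(t+1)})-\ell(X^{(t)})=\gamma\eta_t\sum_iD_i^2+\eta_t\xi_{t+1}+O(\eta_t^2),$$

with bounded martingale differences $\xi_{t+1}$. For small $c$, Doob's maximal inequality shows that the process never leaves $\mathcal K$, with probability at least $1-\varepsilon$. We work on this event.

The noise and remainder series converge almost surely. The first term on the right is nonnegative and $\ell\le0$, so $\ell(X^{(t)})$ converges. The noise and remainder series in the recursion for $X^{(t)}$ also converge. By Gronwall's inequality, the path during season $n$ is uniformly within $o(1)$ of the solution of (14) over a unit time interval, with the same starting point and coins.

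Let $X^*$ be a limit point of the states at which seasons start, and fix $i$. In each season, the coin vector is $e_i$ with probability $2^{-m}$, independently of the past. Apply the conditional Borel–Cantelli lemma to a countable base of open sets. Almost surely, for all such $X^*$ and $i$, there is a subsequence of seasons whose starting states tend to $X^*$ and whose coin vector is $e_i$.

Since $\ell(X^{(t)})$ converges, $\ell$ is constant along the solution of (14) from $X^*$ with $b=e_i$. By (5), every $D_j$ vanishes along this solution. So only row and column $i$ can move, and $\dot X_{ij}=(RX)_{ij}$.

For $j\ne i$, the only term of $D_j$ that can vary is

$$w_{ji}\,X_{ji}\big(P_{ji}-\sigma(X_{ji})\big).$$

This term must be constant. It is a nonconstant analytic function of $X_{ji}$, so $X_{ji}$ is constant too. Hence $(RX)_{ij}=0$ at $X^*$ for all $j\neq i$. Also $(RX)_{ii}=-D_i=0$. As $i$ was arbitrary, $X^*$ is stationary.

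Stationary points are equilibria of (14) for every choice of coins. The movement within a season therefore tends to zero, and the conclusion extends to all limit points. □

Suppose now that $P=\sigma(A)$ with $A$ of rank $2k$, whether split or not. Then $A$ is the unique maximiser of $\ell$, and it is a nondegenerate critical point among matrices of its rank. By compactness, the supremum $\ell_*$ of $\ell$ over all other stationary points of rank at most $2k$ is strictly below $\ell(A)$.

It follows that, from any start with $\ell(X^{(0)})>\ell_*$, the seasonal update converges to $A$ with probability as close to one as desired, provided $c$ is small enough.

## 7. Two Examples

Take the three-player game of [2, Section 8], in which each player beats the next around a cycle with probability $0.8$. Use the uniform schedule and put $x=\log4$, so that $W_{ij}=4/75$. In the coordinates $u=(U_{32},U_{13},U_{21})$, Equation (7) becomes

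$$Ku=\beta x\;u\times\mathbf 1+\gamma x^2\big(u+(\mathbf 1^\top u)\mathbf 1\big).$$

The eigenvalues of $J$ are therefore

$$-\tfrac{16}{75}\gamma x^2,\qquad-\tfrac4{75}\big(\gamma x^2\pm\mathrm i\sqrt3\,\beta x\big).$$

The mean predictions spiral towards the truth, along a path that does not depend on the frame.

Next take rock–paper–scissors–lizard–Spock, with $A_{i,i+1}=A_{i,i+2}=x\ne0$ and indices modulo five. This matrix has rank four, and its nonzero eigenvalues are $\pm2\mathrm ix(\sin72^\circ\pm\sin36^\circ)$. Both $A^2$ and $A^4$ have constant diagonals, so (9) fails.

Choose $c$ so that $U=A^3-cA$ has $\Delta(U)=0$. Then $U$ is a nonzero element of $T$ and $KU=0$. By (10), the game is not stable for update (3). It is not split, however, so the unequal coefficients of Theorem 5(b) make it stable when all pairs meet.

## 8. Advice to the Practitioner

- If predictions must be reproducible from the advantage matrix and the list of games, use (3) with $\beta\ne0$ and $\gamma>0$. Normalising the mElo step does not give this property.
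- Start with a matrix $C$ of rank $2k$. The update never increases the rank.
- Near a solution, decrease the learning rate as in Theorem 4 and predict from the averaged ratings.
- For highly symmetric games in which all pairs meet, use unequal coefficients as in Theorem 5(b), or the seasonal coins of Section 6.
- Expect slow mean convergence when all games are nearly even. Equation (7) gives $\operatorname{tr}J=-2\gamma\sum_{i<j}W_{ij}A_{ij}^2$.

## 9. Conclusions and Future Work

A distributed rating system can be independent of the symplectic frame and still learn. Requiring likelihood ascent determines the first-order update up to two constants. For almost every locally identified game of the correct rank, it then loses no asymptotic efficiency from a nearby start. Split games are a real obstruction to exponential stability, and when all pairs meet they are the only obstruction shared by all calibrated invariant updates.

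Our guarantees are asymptotic. We have not compared (3) with mElo over a fixed number of games, and the global result gives stationarity rather than global optimality. Natural next steps are to bound the convergence rate in terms of $m$, $k$ and the spectrum of $A$, and to study constant learning rates when $A$ changes over time.
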